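# Validation of Matching Without Verified Matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that network reconciliation can be validated with no verified matches and no model of how the underlying network was formed. We assume that the two networks are independent samples of the links of an arbitrary, unknown parent network. Any algorithm that reliably finds the entire true matching can also certify it, using a constant number of runs and $1+\epsilon$ times as much link data. In particular, the known exact-recovery thresholds for random graphs can be reached by methods whose guarantees hold for every parent. For algorithms that may miss some nodes, $2+\epsilon$ times as much data gives probably approximately correct (PAC) bounds on precision and recall. We prove that no method can lower this factor of two in general.

## 1 Introduction

A network reconciliation algorithm receives two networks and returns pairs of nodes that it believes represent the same entity. Before using the pairs, we want to know how many are right. Le et al. [1] answer this question without assuming anything about how the networks were generated. Their bounds need a uniform random sample of verified matches. Such a sample is unavailable when identities are lost or private. Even when it is available, ruling out every false match by sampling requires verifying most of the nodes.

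The theory of graph matching offers guarantees that need no verified matches. It usually treats the two networks as independent samples of the links of a parent network [2], [3]. For Erdős–Rényi parents, Cullina and Kiyavash [4] and Wu, Xu, and Yu [5] determine when the true matching can be found. Mao et al. [6] find it in polynomial time if the correlation exceeds an explicit constant. Refer to Vassaux [7] for feasibility conditions for inhomogeneous sparse graphs. All of these results place conditions on the unobserved parent, so they do not tell a user whether to trust an output.

Fishkind et al. [8] ask how a practitioner can know that graph matching has found the truth. They propose comparing the alignment with one obtained from unrelated random graphs, and they support the proposal with a conjecture and experiments. For record linkage, Robach et al. [9] estimate false discovery rates using synthetic decoy records.

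Our setting resembles program checking [10] and testable learning [11]. A validation method must rarely make a false claim, whatever the parent and however bad the algorithm. It should also make a strong claim whenever the algorithm works. We keep the assumption of independent link sampling and make no assumption about the parent. We say that a method has *cost* $\kappa$ if it uses $\kappa$ times the sampling intensity that the algorithm itself needs.

This paper determines the cost of validation without verified matches:

1. Any cost above **one** suffices to validate an algorithm that finds the entire true matching (Theorem 2).
2. Any cost above **two** suffices to validate precision and recall for an algorithm that finds most of it (Theorem 1).
3. No cost below two suffices for that task. There is a case in which an algorithm has perfect precision and almost perfect recall, but no valid method, however slow, can certify even a small fraction of the matches (Theorem 3).

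To our knowledge, these are the first PAC bounds for network reconciliation that need neither verified matches nor conditions on the parent. The first result also gives a single algorithm that matches exactly, in polynomial time, under every network generation process for which some polynomial-time algorithm does so with slightly less data.

The main idea is to merge the networks along the proposed matching, split the result at random, and ask the algorithm to match the halves. We show that a wrong answer that the algorithm gives consistently must be its own inverse. Merging along such an answer creates a parent with an exact symmetry, and then no algorithm can match the halves consistently.

Several ingredients come from earlier work. Hiding a symmetry by random renaming is the idea behind the graph nonisomorphism protocol [12] and the isomorphism checker of [10]. Making a test problem from two samples of one network is common in experiments [13]. Splitting Poisson counts into independent parts is data thinning [14]. Agreement among subsamples is used as evidence of stability in [15] and [16]. Extending a bound from holdout matchings to a complete matching through their disagreements is the withhold-and-gap strategy of [1].

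Section 2 describes the setting, and Section 3 gives bounds for repeated runs. Sections 4 and 5 present the validation methods. Section 6 shows that the factor of two is necessary. Section 7 gives applications and extensions, Section 8 gives numerical values, and Section 9 discusses open problems.

## 2 Sampling Procedure for Networks

### 2.1 Parents and Samples

Let $V$ be a set of $n$ entities. A *record* is a link between two entities or an attribute of one entity. It may carry a tag from a finite set. A *parent* $\lambda$ assigns a nonnegative intensity to each possible record. A *sample with intensity* $\lambda$ contains a Poisson number of copies of each record, with the intensity as its mean, independently over records.

We observe two independent samples $A$ and $B$ with the same unknown intensity $\lambda$. The $n$ nodes of each sample are given independent, uniformly random names. A *matching* is a one-to-one set of pairs of nodes, and it is *perfect* if it has $n$ pairs. Let $T$ be the true matching. A matching $C$ has precision $|C\cap T|/|C|$ and recall $|C\cap T|/n$.

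For count data, such as messages in two time periods, no parameter needs to be known. The setting also contains the usual model, in which each edge of an arbitrary graph $G$ is kept in each network independently with a known probability $s<1$. Let $\theta=-\ln(1-s)$. Replace each observed edge by a Poisson$(\theta)$ number of copies, conditioned to be positive. The result is exactly a sample with intensity $\theta\mathbf 1_G$, and removing duplicates reverses the conversion. Dividing the intensity by $\kappa\ge1$ corresponds to the sampling probability

$$
s_\kappa=1-(1-s)^{1/\kappa}\ \ge\ s/\kappa. \tag{1}
$$

To *split* a sample into $k$ blocks, assign each copy of each record to a uniformly random block, independently. The blocks are independent samples with intensity $\lambda/k$. Conversely, pooling independent samples adds their intensities.

### 2.2 Runs

Let $f$ be any matching algorithm, possibly randomized, chosen independently of $A$ and $B$. To *run* $f$ on networks $(a,b)$, rename the nodes of each uniformly at random, exchange the two inputs with probability $1/2$, apply $f$, and translate its output back. Different runs use independent randomness.

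View matchings as partial maps. For any renamings $\pi$ and $\tau$, runs have two symmetries in distribution:

$$
\operatorname{run}(\pi a,\tau b)\ \overset{d}{=}\ \tau\circ\operatorname{run}(a,b)\circ\pi^{-1}, \tag{2}
$$

$$
\operatorname{run}(b,a)\ \overset{d}{=}\ \operatorname{run}(a,b)^{-1}. \tag{3}
$$

Since the samples are exchangeable and already have random names, a run has the same accuracy as $f$. By (2), our methods do not depend on the names. So in their analysis we identify both node sets with $V$, which makes $T$ the identity map.

## 3 Bounds for Unanimous Runs

Fix integers $1\le\ell<k$. Our methods perform one run for each $\ell$-element subset $J\subseteq\{1,\dots,k\}$ of blocks. Define

$$
m=\binom k\ell,\qquad a=\frac{\ell-1}{2k},\qquad \gamma=2^{-k(1-h_2(a))},
$$

where $h_2$ is the binary entropy function. By Pinsker's inequality,

$$
\gamma\le\exp\left(-\frac k2\Big(1-\frac\ell k\Big)^2\right). \tag{4}
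$$

So for any fixed ratio $k/\ell>1$, we can make $\gamma$ as small as we like. The number of runs does not depend on $n$.

Let $Z_1,\dots,Z_k$ be independent and identically distributed. For each $J$, let $O_J$ be computed from $(Z_i)_{i\in J}$ using independent randomness. The first lemma says that such runs cannot have a good chance of agreeing on each of two incompatible conclusions.

**Lemma 1 (Opposite Conclusions).** *For any set $E$ of outputs,*

$$
\min\big\{\Pr\{O_J\in E\text{ for all }J\},\ \Pr\{O_J\notin E\text{ for all }J\}\big\}\le\gamma.
$$

*Proof.* For each $J$ and each $i\in J$, append to $Z_i$ an independent uniform number in $[0,1)$. Use the sum of the $\ell$ numbers for $J$, modulo one, as the random seed for $O_J$. These seeds are independent and uniform, so the joint distribution of the outputs is unchanged. Each $O_J$ is now a function of the enlarged blocks indexed by $J$.

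Let $D$ and $D'$ be the two events in the lemma, viewed as subsets of the product space of enlarged blocks. A point of $D$ and a point of $D'$ cannot agree on $\ell$ coordinates, because they would then share an output. So their Hamming distance is at least $k-\ell+1=k(1-2a)$.

Talagrand [17, Proposition 2.1.1] shows that for any set $D$ in a product of $k$ copies of a probability space, and any $t>0$,

$$
\Pr\{D\}\ \mathbb E\, e^{t\,\mathrm{dist}(\cdot,D)}\le\left(\frac12+\frac{e^t+e^{-t}}4\right)^k=\cosh^{2k}(t/2),
$$

where dist is Hamming distance. Hence

$$
\sqrt{\Pr\{D\}\Pr\{D'\}}\le e^{-tk(1-2a)/2}\cosh^k(t/2)=\left(\frac{e^{ta}+e^{-t(1-a)}}2\right)^k.
$$

Set $e^t=(1-a)/a$, or let $t\to\infty$ if $a=0$. The right side becomes $\gamma$. ∎

Now suppose there are finitely many possible outputs. Let $u(o)=\Pr\{O_J=o\text{ for all }J\}$. Call $o$ *likely* if $u(o)>\gamma$.

**Lemma 2 (Likely Outputs).** *If $o$ is likely, then $\sum_{o'\ne o}u(o')\le\gamma$, so no other output is likely. If no output is likely, then $\sum_o u(o)\le3\gamma$.*

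*Proof.* For the first claim, apply Lemma 1 with $E=\{o\}$. For the second, we may assume the total exceeds $\gamma$. Add outputs to $E$ one at a time until their total first exceeds $\gamma$. That total is at most $2\gamma$. By Lemma 1, the remaining outputs have total at most $\gamma$. ∎

## 4 Validation for Precision and Recall

Two disjoint parts of $A$ form a matching problem whose answer we know. That problem has the same distribution as the one formed by a part of $A$ and a part of $B$. This gives an unbiased estimate of an algorithm's average accuracy. Lemma 1 turns it into a bound for the networks at hand.

Split each of $A$ and $B$ into $2k$ blocks. Let $A_J$ and $B_J$ pool the blocks with indices in $J$, and let $A_{J+k}$ pool the blocks of $A$ with indices $i+k$ for $i\in J$. For each $J$, compute

$$
H_J=\operatorname{run}(A_J,B_J),\qquad K_J=\operatorname{run}(A_J,A_{J+k}).
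$$

Let $e(\cdot)$ count the false pairs in a matching. We can compute $e(K_J)$, because both of its inputs use the node names of $A$. For any matching $C$ between $A$ and $B$, define

$$
L(C)=\min_J|C\cap H_J|-\max_J e(K_J).
$$

The matching $C$ may come from a complete algorithm that uses all the data, including the results of these runs.

**Theorem 1 (Precision and Recall).** *For every parent and every algorithm, with probability at least $1-2\gamma$, all matchings $C$ simultaneously satisfy*

$$
|C\cap T|\ge L(C).
$$

*So $C$ has precision at least $L(C)/|C|$ and recall at least $L(C)/n$.*

*Suppose also that a run on samples with intensity $\ell\lambda/(2k)$ returns at least $(1-\alpha)n$ true pairs with probability at least $1-\eta$. Then, with probability at least $1-2m\eta$, all matchings $C$ satisfy*

$$
L(C)\ge|C\cap T|-2\alpha n.
$$

*Proof.* The $4k$ blocks are independent and identically distributed. So the families $(H_J)$ and $(K_J)$ have the same distribution.

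Let $t$ be the least nonnegative integer with $\Pr\{\min_J e(H_J)>t\}\le\gamma$. Then

$$
\Pr\{\min_J e(H_J)\ge t\}>\gamma.
$$

(For $t=0$, this holds because $\gamma<1$.) Apply Lemma 1 with $Z_i=(A_i,B_i)$ and with $E$ the set of matchings that have at least $t$ false pairs. It gives

$$
\Pr\{\max_J e(K_J)<t\}=\Pr\{\max_J e(H_J)<t\}\le\gamma.
$$

So with probability at least $1-2\gamma$,

$$
\min_J e(H_J)\le t\le\max_J e(K_J).
$$

On this event, take a $J$ that minimizes $e(H_J)$. For every $C$,

$$
|C\cap T|\ge|C\cap H_J|-e(H_J)\ge L(C).
$$

For the second claim, all $2m$ runs return at least $(1-\alpha)n$ true pairs with probability at least $1-2m\eta$. Then $e(K_J)\le\alpha n$ and $|C\cap H_J|\ge|C\cap T|-\alpha n$ for every $J$. ∎

The cost is $2k/\ell$. By (4), it can be arbitrarily close to two at any fixed confidence level.

## 5 Validation for Exact Matchings

The factor of two arises because one network must supply both halves of the test problem. We can avoid it by merging the networks first. This seems circular, because merging requires the matching that we want to validate. The following method is nevertheless valid.

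1. Split each of $A$ and $B$ into $k$ blocks, and compute $H_J=\operatorname{run}(A_J,B_J)$ for each $J$. Abstain unless all runs return the same perfect matching $C$.
2. Rename the nodes of $B$ by $C^{-1}$, and pool the result with $A$. Split the pool into two halves $A^*$ and $B^*$.
3. Split each half into $k$ blocks, and compute $K_J=\operatorname{run}(A^*_J,B^*_J)$ for each $J$. Accept $C$ if every $K_J$ is the identity. Otherwise abstain.

If $C$ is accepted, we report that it is the true matching. This also determines the precision and recall of every other matching.

**Theorem 2 (Exact Matching).** *For every parent and every algorithm,*

$$
\Pr\{\text{a matching other than }T\text{ is accepted}\}\le3\gamma.
$$

*If a run on samples with intensity $\ell\lambda/k$ returns $T$ with probability at least $1-\eta$, then*

$$
\Pr\{T\text{ is accepted}\}\ge1-2m\eta.
$$

*Proof.* For a fixed permutation $\sigma$, let $(K^\sigma_J)$ be the outputs obtained by performing Steps 2 and 3 with $\sigma$ in place of $C$, whatever happens in Step 1. The pool $A+\sigma^{-1}B$ is a sample with intensity $\lambda+\sigma^{-1}\lambda$. So its halves are independent samples with intensity

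$$
\nu_\sigma=\tfrac12(\lambda+\sigma^{-1}\lambda). \tag{5}
$$

Apply Lemma 2 to the runs $(H_J)$. If no output is likely, then Step 1 is passed with probability at most $3\gamma$, and the first claim holds.

Otherwise, let $\sigma$ be the likely output. It depends on $f$ and $\lambda$ but not on the samples. The runs agree on some other output with probability at most $\gamma$. If $\sigma$ is the identity or is not perfect, the first claim holds again. So assume that $\sigma$ is a permutation other than the identity.

Exchanging $A$ and $B$ preserves the distribution of the blocks. By (3), the families $(H_J^{-1})$ and $(H_J)$ therefore have the same distribution. So $\sigma^{-1}$ is likely too. Since only one output is likely,

$$
\sigma^{-1}=\sigma.
$$

By (5), it follows that $\sigma\nu_\sigma=\nu_\sigma$. Thus, when we merge along $\sigma$, applying $\sigma$ to every block of $B^*$ while leaving $A^*$ alone preserves the joint distribution of the blocks. By (2),

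$$
(K^\sigma_J)_J\ \overset d=\ (\sigma\circ K^\sigma_J)_J. \tag{6}
$$

So these runs agree on the identity with the same probability that they agree on $\sigma$. By Lemma 2, the two outputs cannot both be likely. Hence

$$
\Pr\{\sigma\text{ is accepted}\}\le\Pr\{K^\sigma_J=\mathrm{id}\text{ for all }J\}\le\gamma.
$$

In this case a wrong matching is accepted with probability at most $2\gamma$. This proves the first claim.

For the second claim, note that $\nu_{\mathrm{id}}=\lambda$. So each of the $2m$ runs $H_J$ and $K^{\mathrm{id}}_J$ receives two independent samples with intensity $\ell\lambda/k$. With probability at least $1-2m\eta$, all of them return the identity, and then $T$ is accepted. ∎

The cost is $k/\ell$, which can be arbitrarily close to one at any fixed confidence level. The second claims of Theorems 1 and 2 use only union bounds. So they also hold for a random parent, with $\eta$ the failure probability averaged over parents.

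## 6 A Limit on Validation

It is natural to hope that merging also works when the algorithm leaves a few nodes unmatched. In general it does not, and neither does any other method.

Consider any procedure that receives the two networks and returns a matching $C$ and a number $L$. Call it *$\delta$-valid* if $\Pr\{L>|C\cap T|\}\le\delta$ for every parent. It may use unlimited computation. It may also be designed for the particular algorithm and distribution of parents below.

**Theorem 3 (Necessity of Cost Two).** *For every $\kappa\in(0,2)$ and $\alpha\in(0,1)$, there are an integer $n$, a random parent $\lambda$ on $n$ entities, and an algorithm $f$ with these properties.*

1. *Given samples with intensity $\lambda$, with probability at least $1-\alpha$, the algorithm has precision one and recall at least $1-\alpha$.*
2. *Given samples with intensity $\kappa\lambda$, every $\delta$-valid procedure has $\Pr\{L\ge\alpha n\}\le\delta+\alpha$.*

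The construction uses additive secret sharing. A small set of nodes holds shares of an instruction for matching all the other nodes. Reading the instruction takes $r$ shares from each network. Checking that it is honest takes $2r$ shares from one network. The nodes that hold the shares cannot themselves be matched, so shares from the two networks cannot be pooled for this check. The proof is in the appendix.

## 7 Extensions

This section applies Theorem 2 to random graphs and to unknown generation processes. It then gives a condition under which inexact matchings can be validated at a cost near one.

### 7.1 Validation at the Recovery Thresholds

Suppose the parent graph is Erdős–Rényi with edge probability $p$ and the sampling probability is $s$. Both may depend on $n$, and we assume that both are bounded away from one. We use two known results, for any fixed $\epsilon>0$.

Wu, Xu, and Yu [5, Theorem 4] show that maximizing the number of common edges finds $T$ with probability $1-o(1)$ if

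$$
nps^2(1-\sqrt p)^2\ge(1+\epsilon)\ln n. \tag{7}
$$

Every algorithm fails with probability $1-o(1)$ if the left side is at most $(1-\epsilon)\ln n$.

Let $\rho=s(1-p)/(1-ps)$, and let $\alpha_0\approx0.338$ be Otter's constant. Mao et al. [6, Theorems 2 and 3] find $T$ in polynomial time with probability $1-o(1)$ if

$$
ps\le\tfrac12,\qquad nps^2\ge(1+\epsilon)\ln n,\qquad\rho^2\ge\alpha_0+\epsilon. \tag{8}
$$

**Corollary 1 (Thresholds).** *Fix $\epsilon,\delta>0$, and suppose $p$ and $s$ satisfy (7). There is a method that accepts a wrong matching with probability at most $\delta$ for every parent graph sampled with probability $s$, and that accepts $T$ with probability $1-o(1)$ if the parent is Erdős–Rényi with edge probability $p$. Under (8), there is such a method that runs in polynomial time.*

*Proof.* By (1), replacing $s$ by $s_\kappa$ reduces $s^2$ by at most a factor $\kappa^2$. If $ps\le1/2$, the new correlation is at least

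$$
\frac{s(1-p)}{\kappa-ps}\ge\frac{\rho}{2\kappa-1}.
$$

So for a rational $\kappa>1$ close enough to one, (7) or (8) still holds with $\epsilon/2$ in place of $\epsilon$. Use (4) to choose constants $k$ and $\ell$ with $k/\ell=\kappa$ and $3\gamma\le\delta$. Apply Theorem 2 to the corresponding algorithm. Then $m$ is constant and $\eta=o(1)$. ∎

So requiring validity for all parents changes neither the sharp information threshold nor the polynomial-time region (8).

### 7.2 Matching With an Unknown Generation Process

Different generation processes call for different matching algorithms. Theorem 2 supplies a test that is valid for all of them, so we can apply Levin's universal search [18].

**Corollary 2 (Universal Matching).** *Fix $\delta>0$ and a rational $\kappa>1$. There is a single algorithm that returns a wrong matching with probability at most $\delta$ for every parent and has the following property. Let $\lambda_n$ be any sequence of random parents for which some randomized polynomial-time algorithm finds $T$ with probability $1-o(1)$ from samples with intensity $\lambda_n/\kappa$. Then, from samples with intensity $\lambda_n$, the single algorithm returns $T$ in polynomial time with probability at least $1-\delta-o(1)$.*

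*Proof.* List all randomized programs $f_1,f_2,\dots$. For $f_i$, choose $k_i/\ell_i=\kappa$ with $3\gamma_i\le2^{-i}\delta$. Interleave the methods of Section 5 for all the programs, giving the $i$th a share $2^{-i}$ of the steps. Return the first accepted matching.

For the analysis, treat a run that never returns a matching as returning the empty one. By Theorem 2, the probability that any method accepts a wrong matching is at most $\sum_i2^{-i}\delta=\delta$. If $f_i$ is the assumed algorithm, then its method accepts $T$ with probability $1-o(1)$. Its number of runs and its share of the steps do not depend on $n$. ∎

As usual for universal search, the constant factor in the running time can be enormous.

### 7.3 Algorithms That Tolerate Altered Nodes

In the construction for Theorem 3, a few nodes control the whole matching. If the algorithm can tolerate changes at any small set of nodes, then the factor of two disappears.

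A *$d$-alteration* of a pair of networks on the same node set selects at most $d$ nodes and arbitrarily changes the records that involve them. Fix $\alpha,\beta\in(0,1)$, and make two changes to the method of Section 5.

- In Step 1, let $U=\bigcap_JH_J$. Abstain if $|U|<(1-\alpha)n$. Otherwise extend $U$ to a perfect matching $C$.
- In Step 3, accept if every run, with its randomness held fixed, returns at least $(1-\beta)n$ identity pairs on every $2\alpha n$-alteration of its input.

The last test ranges over all alterations, so the next result concerns data rather than running time.

**Theorem 4 (Tolerant Algorithms).** *For every parent and every algorithm, the probability of accepting a matching with more than $2(\alpha+\beta)n$ false pairs is at most $\gamma+3\gamma/\alpha$.*

*Suppose that, with probability at least $1-\eta$, a run on samples with intensity $\ell\lambda/k$ returns at least $(1-\alpha/m)n$ true pairs, and also returns at least $(1-\beta)n$ true pairs on every $3\alpha n$-alteration of its input. Then the method accepts with probability at least $1-2m\eta$.*

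*Proof.* For each node $x$, apply Lemma 2 to the outputs $H_J(x)$, counting "unmatched" as a value. Each node has at most one likely partner. By (3), $y$ is a likely partner of $x$ exactly when $x$ is a likely partner of $y$. Let $\sigma(x)$ be the likely partner of $x$ if there is one, and $x$ otherwise. Then $\sigma$ is a permutation with $\sigma^{-1}=\sigma$.

Lemma 2 also gives $\mathbb E|U\setminus\sigma|\le3\gamma n$. So $|U\setminus\sigma|\le\alpha n$ except with probability $3\gamma/\alpha$. Suppose this holds and the method accepts. Then $W=\{x:C(x)\ne\sigma(x)\}$ has at most $2\alpha n$ nodes.

If $\sigma$ moves at most $2\beta n$ nodes, then $C$ has at most $2(\alpha+\beta)n$ false pairs. So assume that $\sigma$ moves more.

Merge along $C$ and along $\sigma$, using the same random half and block for each record copy and the same randomness for each run. The two sets of inputs differ only in records that involve $W$. So acceptance implies that every $K_J^\sigma$ is in the set $E$ of matchings with at least $(1-\beta)n$ identity pairs.

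No matching shares $(1-\beta)n$ pairs with both the identity and $\sigma$. So $K\in E$ implies $\sigma\circ K\notin E$. Since $\sigma^{-1}=\sigma$, (6) holds, and therefore

$$
\Pr\{K_J^\sigma\in E\text{ for all }J\}\le\Pr\{K_J^\sigma\notin E\text{ for all }J\}.
$$

By Lemma 1, the left side is at most $\gamma$. This proves the first claim.

For the second, all $2m$ runs $H_J$ and $K_J^{\mathrm{id}}$ have the assumed properties with probability at least $1-2m\eta$. Then $U$ contains at least $(1-\alpha)n$ true pairs, so $C$ moves at most $\alpha n$ nodes. Every input examined in Step 3 is then a $3\alpha n$-alteration of the input of some $K_J^{\mathrm{id}}$. So the method accepts. ∎

## 8 Numerical Results

Table 1 evaluates the formulas of Section 3 for some choices of $k$ and $\ell$ that give at least 95% confidence in Theorem 2. The values apply to networks of any size. The last column is the edge sampling probability seen by each run if the observed networks have $s=0.9$.

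**Table 1.** Cost and number of runs for Theorem 2.

| $k$ | $\ell$ | Runs $2m$ | Cost $\kappa=k/\ell$ | $3\gamma$ (rounded up) | $s_\kappa$ |
|---|---|---|---|---|---|
| 6 | 1 | 12 | 6.00 | 0.047 | 0.32 |
| 9 | 2 | 72 | 4.50 | 0.041 | 0.40 |
| 11 | 3 | 330 | 3.67 | 0.042 | 0.47 |
| 13 | 4 | 1,430 | 3.25 | 0.039 | 0.51 |
| 16 | 6 | 16,016 | 2.67 | 0.048 | 0.58 |
| 28 | 14 | 80,233,200 | 2.00 | 0.044 | 0.68 |

Theorem 1 uses the same number of runs, with twice the cost and failure probability $2\gamma$. Moderate costs need only tens or hundreds of runs. Near the optimal costs, the number of runs is still constant in $n$, but it is too large for practical use.

## 9 Discussion

Under independent link sampling, validating a matching takes little more data than finding it, even without verified matches or a model for the parent. The optimal cost is one for exact matchings and two for precision and recall in general. For algorithms that tolerate altered nodes, it returns to one.

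Some assumption that connects the networks is necessary when there are no verified matches. Ours requires the same entities in both networks, equal intensities, and either Poisson counts or a known sampling probability. When these conditions are doubtful, the bounds of [1] remain the appropriate tool. It would be useful to extend Theorem 2 to an unknown sampling probability and to networks that share only some of their entities.

The parent in Theorem 3 is artificial and has very unequal intensities. We do not know whether cost two is necessary for unweighted parent graphs. It is also open whether the test in Theorem 4 can be made efficient for natural algorithms, and how few runs suffice as the cost approaches its limit.

## References

[1] Y. Le, E. Bax, N. Barbieri, D. Garcia Soriano, J. Mehta, and J. Li, "Validation of matching," arXiv:1411.0023.

[2] P. Pedarsani and M. Grossglauser, "On the privacy of anonymized networks," *KDD*, 2011.

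[3] N. Korula and S. Lattanzi, "An efficient reconciliation algorithm for social networks," *Proc. VLDB Endowment*, vol. 7, 2014.

[4] D. Cullina and N. Kiyavash, "Exact alignment recovery for correlated Erdős–Rényi graphs," arXiv:1711.06783.

[5] Y. Wu, J. Xu, and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," *IEEE Trans. Information Theory*, vol. 68, 2022. arXiv:2102.00082.

[6] C. Mao, Y. Wu, J. Xu, and S. H. Yu, "Random graph matching at Otter's threshold via counting chandeliers," *STOC*, 2023. arXiv:2209.12313.

[7] L. Vassaux, "Graph alignment in sparse inhomogeneous models via self-overlap," arXiv:2607.14948.

[8] D. E. Fishkind et al., "The phantom alignment strength conjecture: practical use of graph matching alignment strength to indicate a meaningful graph match," arXiv:2103.00624.

[9] K. Robach, M. H. Hof, and M. A. van de Wiel, "False discovery estimation in record linkage," arXiv:2503.20627.

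[10] M. Blum and S. Kannan, "Designing programs that check their work," *J. ACM*, vol. 42, 1995.

[11] R. Rubinfeld and A. Vasilyan, "Testing distributional assumptions of learning algorithms," *STOC*, 2023.

[12] O. Goldreich, S. Micali, and A. Wigderson, "Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems," *J. ACM*, vol. 38, 1991.

[13] A. Narayanan and V. Shmatikov, "De-anonymizing social networks," *IEEE Symp. Security and Privacy*, 2009.

[14] A. Neufeld, A. Dharamshi, L. L. Gao, and D. Witten, "Data thinning for convolution-closed distributions," *J. Machine Learning Research*, vol. 25, 2024.

[15] N. Meinshausen and P. Bühlmann, "Stability selection," *J. Royal Statistical Society B*, vol. 72, 2010.

[16] A. G. Thakurta and A. Smith, "Differentially private feature selection via stability arguments, and the robustness of the Lasso," *COLT*, 2013.

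[17] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[18] L. A. Levin, "Universal sequential search problems," *Problems of Information Transmission*, vol. 9, 1973.

## Appendix

### Proof of Theorem 3

**Parameters.** Choose $c>1$ with $c\kappa<2$. There will be $N$ items, each with one flag record of intensity $\mu=cr/N$. Let $I$ and $I'$ be the sets of items whose flags appear in the two samples.

As $N\to\infty$ with $r$ fixed, the probability that $I$ and $I'$ intersect tends to zero. Their sizes tend to Poisson variables with mean $cr$, or $c\kappa r$ if all intensities are multiplied by $\kappa$. So we can choose $r$, and then $N\ge2r$, such that each of the following has probability at least $1-\alpha/2$:

- At intensity $\lambda$, the sets $I$ and $I'$ are disjoint and each has at least $r$ items.
- At intensity $\kappa\lambda$, they are disjoint and each has fewer than $2r$ items. Call this event $\mathcal G$.

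Let $Q=\mathbb F_2^d$ with $2^{-d}\le\alpha^2/4$. Addition and subtraction in $Q$ coincide.

**Tables.** A *table* $z$ has one *line* for each ordered pair $(S,S')$ of disjoint $r$-element sets of items. That line has an entry $z_{i,S,S'}\in Q$ for each $i\in S$. Write $z[S,S']$ for the sum of the line. Write $z_i$ for the vector of all entries with first index $i$, and $Y_i$ for the group of such vectors.

Let $\Gamma$ be the group of tables whose lines all have the same sum. For $g\in\Gamma$, call that sum $\chi(g)$. Then $\chi$ is a homomorphism onto $Q$. For $w\in Q$, let

$$
\mathcal Z_w=\{z:\ z[S,S']+z[S',S]=w\text{ for every line }(S,S')\}.
$$

**Parents.** There are three kinds of entities:

- *frames* $b\in\Gamma$;
- *codes* $(i,y)$, with $1\le i\le N$ and $y\in Y_i$;
- *bulk entities* $(j,v)$, with $1\le j\le M$ and $v\in Q$.

Choose $M$ so large that there are at most $\alpha^2n/4$ frames and codes in total.

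Each frame $b$ has a link to each code $(i,y)$, tagged $(\text{code},i,y+b_i)$. It also has a link to each bulk entity $(j,v)$, tagged $(\text{bulk},j,v+\chi(b))$. Give these links a common intensity so large that they all appear in both samples with probability at least $1-\alpha/2$.

For a table $z$, the parent $\lambda_z$ consists of these links and, for each item $i$, a flag attribute on the code $(i,z_i)$ with intensity $\mu$. The random parent in the theorem is $\lambda_z$ with $z$ uniform in $\mathcal Z_0$.

**The algorithm.** With probability at least $1-\alpha$, all links appear, and $I$ and $I'$ are disjoint with at least $r$ items each. The algorithm selects one frame in each network. These are some unknown $b$ and $b'$. From the tags on their links to flagged nodes, it reads $z_i+b_i$ for $i\in I$ and $z_i+b'_i$ for $i\in I'$. It selects $r$-element sets $S\subseteq I$ and $S'\subseteq I'$ and computes

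$$
(z+b)[S,S']+(z+b')[S',S]=\chi(b)+\chi(b').
$$

The bulk entity $(j,v)$ has tag values $v+\chi(b)$ and $v+\chi(b')$ from the selected frames. So the algorithm pairs bulk nodes that have the same $j$ and whose tag values differ by the computed sum. It leaves the other nodes unmatched. All of its pairs are true, and there are at least $(1-\alpha)n$ of them. This proves the first property.

**What a procedure sees.** Draw $w$ uniformly from $Q$ and $z$ uniformly from $\mathcal Z_w$. Let $A$ and $B$ be samples with intensity $\kappa\lambda_z$.

Each $g\in\Gamma$ defines a permutation $\pi_g$ of the entities:

$$
b\mapsto b+g,\qquad(i,y)\mapsto(i,y+g_i),\qquad(j,v)\mapsto(j,v+\chi(g)).
$$

It preserves the intensity of every tagged link. Draw $g$ and $g'$ independently and uniformly from $\Gamma$, and call $(\pi_gA,\pi_{g'}B)$ the *view*. Giving the nodes of the view uniformly random names produces exactly the experiment of Section 2. So we may treat the procedure as a randomized function of the view. The true partner of the bulk node $(j,v)$ in the view is $(j,v+t)$, where

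$$
t=\chi(g)+\chi(g').
$$

Note that $t$ is uniform and independent of $w$.

The link counts in the view and the sets $I$ and $I'$ are independent of $(w,z,g,g')$. The rest of the view consists of the *visible entries*: $z_i+g_i$ for $i\in I$, and $z_i+g'_i$ for $i\in I'$.

Fix $I$ and $I'$ satisfying $\mathcal G$, and condition on $w$, $\chi(g)$, and $\chi(g')$. We claim that the visible entries are uniformly distributed subject only to the constraints

$$
(z+g)[S,S']+(z+g')[S',S]=w+t\qquad\text{for all }r\text{-element }S\subseteq I,\ S'\subseteq I'. \tag{9}
$$

Entries that belong to different unordered pairs $\{S,S'\}$ are independent, so consider one pair. The lines of $g$ and $g'$ are independent, and each is uniform subject to its sum. In particular, any proper subset of the entries of such a line is uniform. So, given $z$, the visible parts of the lines $(S,S')$ and $(S',S)$ are independent. The visible part of $(S,S')$ is:

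- uniform with sum $z[S,S']+\chi(g)$, if $S\subseteq I$;
- uniform with sum $z[S,S']+\chi(g')$, if $S\subseteq I'$;
- uniform with no constraint, otherwise.

The sums $z[S,S']$ and $z[S',S]$ are uniform subject to having total $w$. So a constraint survives averaging over $z$ only if each of $S$ and $S'$ lies inside $I$ or inside $I'$. They cannot lie inside the same one, because $|S\cup S'|=2r$. The remaining case gives (9), which proves the claim.

**Conclusion.** On $\mathcal G$, the distribution of the view given $(w,t)$ depends only on $w+t$. This has two consequences.

First, $w+t$ is independent of $t$, so on $\mathcal G$ the value $t$ is uniform given the view. A pair whose first node is a bulk node is true for at most one value of $t$. Therefore

$$
\mathbb E\big[|C\cap T|\,\mathbf 1_{\mathcal G}\big]\le\frac{\alpha^2n}4+2^{-d}n\le\frac{\alpha^2n}2.
$$

By Markov's inequality, $\Pr\{\mathcal G,\ |C\cap T|\ge\alpha n\}\le\alpha/2$. The procedure is $\delta$-valid for each parent $\kappa\lambda_z$, so

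$$
\Pr\{\mathcal G,\ L\ge\alpha n\}\le\delta+\alpha/2. \tag{10}
$$

Second, $w+t$ is uniform for each fixed $w$. So the left side of (10) is unchanged if we condition on $w=0$, which gives the random parent in the theorem. Adding the probability that $\mathcal G$ fails gives $\Pr\{L\ge\alpha n\}\le\delta+\alpha$. ∎
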